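# A Short Proof of the Sum-of-k-Ranks Uniqueness Theorem for Low-Rank Decomposition of Multidimensional Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decomposition of an $N$-way array into $F$ nonzero rank-one terms is unique when the k-ranks of its factor matrices add up to at least $2F+N-1$. This theorem of Kruskal, Sidiropoulos, and Bro underlies the Cramér–Rao bound (CRB) analysis of Liu and Sidiropoulos. We prove it by one short induction followed by a count. The proof uses only elementary linear algebra, holds over every field, and treats all $N$ at once. It also covers the weaker rank condition of Lovitz and Petrov. For completeness, we rederive the necessary uniqueness condition and the white-Gaussian-noise CRBs of Liu and Sidiropoulos. We also show that the k-rank condition makes these bounds finite once scale is fixed.**

***Index Terms*—Cramér–Rao bound, identifiability, Kruskal rank, PARAFAC, tensor decomposition.**

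## I. Introduction

A matrix of rank two or more can be split into the least possible number of rank-one terms in many ways. With three or more dimensions, there is often just one way. This is why parallel factor (PARAFAC) analysis [8] can recover individual sources from a mixture, as it does in blind multiuser detection [19].

The standard guarantee is the sum-of-k-ranks condition. Kruskal [9] established it for real three-way arrays. It was carried to the complex case in [19] and to $N$ dimensions by Sidiropoulos and Bro [17]. Liu and Sidiropoulos [11] state it, without proof, as their Theorem 1, and go on to derive a necessary condition and a family of CRBs. We take Theorem 1 as the main theorem of [11]. It makes their estimation problem well posed, and it is the only one of the three results whose known proofs are difficult.

Kruskal's argument rests on his permutation lemma, and was streamlined by Stegeman and Sidiropoulos [21] and by Landsberg [10]. Rhodes [16] replaced that lemma by projections and simultaneous diagonalization. Other proofs go through decomposition algorithms [1], [6], [20] or algebraic geometry [3]. The closest work, and the simplest proof known to us, is that of Lovitz and Petrov [13]. They use ear decompositions of matroids to prove a splitting theorem for rank-one arrays, and obtain uniqueness from it by counting.

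The main contribution of this paper is Lemma 1, a short induction that replaces the splitting theorem and everything used to prove it. The final count is that of [13]. As a secondary matter, we give complete proofs of the other results of [11], for all $N$, and show when the bounds are finite. Short derivations of the necessary condition and of the Fisher information matrix (FIM) are already known [18], [21], [22], and we claim no further simplification of those.

Section II states the model and the theorem. Section III contains the whole proof, and Section IV compares it with earlier ones. Sections V and VI treat the necessary condition and the CRBs, with the CRB derivations placed in the Appendices. Section VII concludes.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf A^{\mathrm T},\ \mathbf A^*,\ \mathbf A^{\mathrm H}$ | Transpose, conjugate, and conjugate transpose. |
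| $\mathbf a_f$ | $f$th column of $\mathbf A$. |
| $\mathbf A_S$ | Columns of $\mathbf A$ with indices in $S$. |
| $\otimes$ | Outer product, identified with the Kronecker product. |
| $\lvert S\rvert$ | Number of elements of $S$. |
| $\delta_{i,j}$ | Kronecker delta. |

## II. The Multidimensional Low-Rank Model

The field of scalars is arbitrary until Section VI. A *rank-one* $N$-way array is an outer product of $N$ nonzero vectors. The *rank* of an array is the least number of rank-one arrays that add up to it. Let $\mathbf A^{(n)}$, $n=1,\ldots,N$, be $I_n\times F$ matrices with no zero column, and let

$$\underline{\mathbf X}=\sum_{f=1}^F\mathbf a_f^{(1)}\otimes\cdots\otimes\mathbf a_f^{(N)}.\tag{1}$$

### A. Uniqueness

We call (1) *unique* if every expression of $\underline{\mathbf X}$ as a sum of at most $F$ rank-one arrays consists of the same $F$ terms in some order. The rank is then $F$, and the matrices $\mathbf A^{(n)}$ are determined up to a common column permutation and column scalings with product one.

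*Definition 1:* The k-rank $k_{\mathbf A}$ of a matrix with $F$ columns is the largest $k\le F$ such that any $k$ of its columns are linearly independent. We write $k_n:=k_{\mathbf A^{(n)}}$.

*Theorem 1 ([9], [17]; second assertion [13]):* Suppose that no $\mathbf A^{(n)}$ has a zero column. If

$$\sum_{n=1}^N k_n\ge 2F+N-1,\tag{2}$$

then (1) is unique. The same holds under the weaker condition

$$\sum_{n=1}^N\operatorname{rank}\mathbf A_S^{(n)}\ge 2|S|+N-1\quad\text{for all }S\subseteq\{1,\ldots,F\}\text{ with }|S|\ge2.\tag{3}$$

The version in [11] is stated over $\mathbb C$ and assumes that $\underline{\mathbf X}$ has rank $F$. That assumption excludes zero columns, so Theorem 1 contains that version.

## III. Roadmap and Proof of Theorem 1

Subtracting one decomposition from another gives a family of terms with sum zero. We give each subfamily a score, equal to the total dimension spanned by its vectors minus the number of its terms. The key fact is that a subfamily of least score has sum zero by itself. Condition (2) will then force the terms to cancel in pairs.

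### A. A Cancellation Lemma

Let $E$ be a finite set. To each $j\in E$, attach a scalar $c_j$ and vectors $\mathbf v_j^{(n)}$ of length $I_n$, $n=1,\ldots,N$. Zero scalars and zero vectors are allowed. For $S\subseteq E$, define

$$z(S):=\sum_{j\in S}c_j\,\mathbf v_j^{(1)}\otimes\cdots\otimes\mathbf v_j^{(N)},$$

$$r(S):=\sum_{n=1}^N\dim\operatorname{span}\{\mathbf v_j^{(n)}:j\in S\},\qquad \phi(S):=r(S)-|S|.$$

*Lemma 1:* Suppose that $z(E)=0$. If $T\subseteq E$ satisfies $\phi(S)\ge\phi(T)$ whenever $T\subseteq S\subseteq E$, then $z(T)=0$.

*Proof:* We use induction on $|E\setminus T|$, over all families at once. There is nothing to prove if $T=E$, so let $T\ne E$.

*Case 1: Some $S$ with $T\subsetneq S\subsetneq E$ has $\phi(S)=\phi(T)$.* The induction hypothesis applies to the pair $S\subseteq E$ and gives $z(S)=0$. It then applies to the pair $T\subseteq S$ and gives $z(T)=0$.

*Case 2: Every $S$ with $T\subsetneq S\subsetneq E$ has $\phi(S)\ge\phi(T)+1$.* Pick $j\in E\setminus T$. Since $\phi(T\cup\{j\})\ge\phi(T)$, there is an $n$ for which $\mathbf v_j^{(n)}$ lies outside $\operatorname{span}\{\mathbf v_t^{(n)}:t\in T\}$. Let $\mathbf P$ be a projection that is the identity on this span and whose null space is the line through $\mathbf v_j^{(n)}$. Replace $\mathbf v_i^{(n)}$ by $\mathbf P\mathbf v_i^{(n)}$ for every $i\in E$.

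By linearity, the new terms still add up to zero. Term $j$ has vanished, so the new family has $z(E\setminus\{j\})=0$. The vectors indexed by $T$ are unchanged, and hence so are $z(T)$ and $\phi(T)$. Every other score has dropped by at most one, because the null space of $\mathbf P$ is a line. The induction hypothesis therefore applies to the pair $T\subseteq E\setminus\{j\}$ in the new family, and gives $z(T)=0$. ∎

### B. Proof of Theorem 1

*Step 1: (2) implies (3).* Let $|S|=p$, where $2\le p\le F$. Since $1\le k_n\le F$,

$$\operatorname{rank}\mathbf A_S^{(n)}-1\ \ge\ \min(k_n-1,\,p-1)\ \ge\ \frac{p-1}{F-1}\,(k_n-1).$$

By (2), $\sum_n(k_n-1)>2(F-1)$. The left-hand sides thus add up to more than $2(p-1)$, which is (3).

*Step 2: Blocks.* Suppose that $\underline{\mathbf X}$ is also a sum of $G\le F$ rank-one arrays. Let $E$ index all $F+G$ terms, with $c_j=1$ for the original terms and $c_j=-1$ for the competing ones. Then $z(E)=0$. Call a minimal nonempty set with sum zero a *block*. Removing blocks one at a time partitions $E$ into blocks. Each has at least two elements, since no term is zero.

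Fix a block $B$. By Lemma 1, any set that minimizes $\phi$ among the nonempty subsets of $B$ has sum zero. Hence $B$ is the only minimizer. A single term has score $N-1$, so $\phi(B)\le N-2$, that is,

$$r(B)\le|B|+N-2.\tag{4}$$

*Step 3: Counting.* Let $B$ contain $p$ original and $q$ competing terms. If $p\ge2$, then (3) and (4) give

$$2p+N-1\le r(B)\le p+q+N-2,$$

so $q>p$. If $p\le1$, then $p+q\ge2$ gives $q>p$ unless $p=q=1$. Summed over all blocks, the $q$'s give $G$ and the $p$'s give $F\ge G$. Every block therefore has $p=q=1$, and its two rank-one arrays are equal. ∎

## IV. Discussion and Illustration of the Proof

Several ideas above are borrowed. The two cases of Lemma 1 follow the Halmos–Vaughan proof of the marriage theorem [7], and its hypothesis on $T$ is a form of Rado's condition for an independent transversal [15]. Neither theorem is invoked. Deleting terms by a projection is a classical device, which Rhodes [16] applied to this problem. Step 3 is taken from [13], where the implication in Step 1 is also noted. Inequality (4) goes back to a conjecture of Lovitz [12] and follows from [13, Cor. 10]. Wang and Yuan [23] also work with minimal cancelling blocks, relying on [13] for the inequality. What we have not found in the literature is Lemma 1 and the resulting derivation of (4).

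The saving can be seen by listing what other proofs require.

- The proofs in [9], [10], and [21] establish the permutation lemma, verify its hypothesis by rank estimates, and then match the permutations found in different dimensions. A further reduction [17] handles $N>3$.
- The three-way proof in [16] needs a simultaneous diagonalization lemma, an induction on $F$ with three coordinated projections, and an exchange argument.
- The three-way proof in [3] uses the irreducible components of a variety, two combinatorial lemmas, and a matching of permutations.
- The proofs in [1], [6], and [20] analyze a decomposition algorithm. The last of these covers (3) over $\mathbb R$, using alternating tensors, a theorem of Lovász on generic subspaces, and a spectral argument.
- The proof in [13] reduces to $N=2$ by an induction on $N$ and a proposition on matroid connectivity. It then constructs an ear decomposition, proves one rank estimate for the first ear and another for the later ears, and adds these up by a second induction.

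Section III uses none of these tools. The only fact about rank needed in Lemma 1 is that projecting along a line lowers dimension by at most one.

As an illustration, let $\mathbf e_1,\mathbf e_2$ be unit coordinate vectors and let $\mathbf c\neq\mathbf 0$. The identity

$$\mathbf e_1\otimes\mathbf e_1\otimes\mathbf c+\mathbf e_2\otimes\mathbf e_2\otimes\mathbf c=(\mathbf e_1+\mathbf e_2)\otimes\mathbf e_1\otimes\mathbf c+\mathbf e_2\otimes(\mathbf e_2-\mathbf e_1)\otimes\mathbf c$$

gives a single block with $|B|=4$ and $r(B)=5$, so (4) holds with equality. The k-ranks add up to five, one short of (2), and uniqueness fails. See [5] for the sharpness of (2) in general.

The splitting theorem of [13] says more than (4). Although Theorem 1 does not need it, it too follows quickly from Lemma 1. Its two-way case is closely related to Kneser's theorem for codes [14].

*Corollary 1 ([13, Th. 4]):* Let $E\neq\emptyset$ index finitely many rank-one arrays, and let $\rho(S)$ be the dimension of the span of the arrays indexed by $S$. Suppose that the spans of $T$ and $E\setminus T$ share a nonzero array for every nonempty $T\subsetneq E$. Then $r(E)\le\rho(E)+N-1$.

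*Proof:* Let $T$ be a maximal nonempty set with $r(T)\le\rho(T)+N-1$. One exists, because singletons qualify. Suppose that $T\ne E$, and take a minimal $C\subseteq E\setminus T$ whose span shares a nonzero array with that of $T$. By minimality, the arrays in $C$ are independent, and every proper subset of them is independent modulo the span of $T$. Hence

$$\rho(T\cup C')\ge\rho(T)+|C'|-1\quad\text{for all }C'\subseteq C.$$

Choose the scalars $c_j$ so that $z(T\cup C)=0$ and $z(T)\ne0$. By Lemma 1, some nonempty $C'\subseteq C$ has $\phi(T\cup C')<\phi(T)$, that is, $r(T\cup C')\le r(T)+|C'|-1$. The set $T\cup C'$ then contradicts the maximality of $T$. ∎

## V. Necessary Uniqueness Conditions

The next result contains [11, Th. 2]. The proof is the null-space argument of [11], with the perturbation chosen to remove a term, as in [21].

*Theorem 2:* Let $N\ge2$. Suppose that the array in (1) has rank $F$, as it does when (1) is unique. Then the Khatri–Rao (column-wise Kronecker) product of any $N-1$ of the matrices $\mathbf A^{(n)}$ has rank $F$.

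*Proof:* By symmetry, we may leave out $\mathbf A^{(N)}$. Let $\mathbf w_1,\ldots,\mathbf w_F$ be the columns of the product. If they are dependent, then after relabeling, $\mathbf w_F=\sum_{f<F}\lambda_f\mathbf w_f$. This gives

$$\underline{\mathbf X}=\sum_{f<F}\mathbf w_f\otimes\big(\mathbf a_f^{(N)}+\lambda_f\mathbf a_F^{(N)}\big),$$

so the rank of $\underline{\mathbf X}$ is less than $F$. ∎

Each $\mathbf w_f$ is a column of $\mathbf A^{(1)}\otimes\cdots\otimes\mathbf A^{(N-1)}$. Under the same hypothesis, the ranks of any $N-1$ factor matrices therefore have product at least $F$, which is [11, Cor. 1].

## VI. CRB Results

Now let the field be $\mathbb C$ or $\mathbb R$. We observe (1) in i.i.d. zero-mean Gaussian noise of known variance $\sigma^2$, circularly symmetric in the complex case. As in [11], the first row of each $\mathbf A^{(n)}$ is known. The vector $\boldsymbol\theta$ collects the remaining entries $a^{(n)}_{i,f}$, $i\ge2$, indexed by $(n,i,f)$. Put $\gamma^{(l)}_{f,g}:=(\mathbf a_f^{(l)})^{\mathrm H}\mathbf a_g^{(l)}$, and define

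$$\boldsymbol\Psi_{(n,i,f),(m,j,g)}:=\frac1{\sigma^2}\begin{cases}\delta_{i,j}\displaystyle\prod_{l\ne n}\gamma^{(l)}_{f,g},&n=m,\\[3mm] a^{(n)}_{i,g}\big(a^{(m)}_{j,f}\big)^*\displaystyle\prod_{l\ne n,m}\gamma^{(l)}_{f,g},&n\ne m.\end{cases}\tag{5}$$

*Theorem 3:* The following hold in this model.

a) The FIM is $\boldsymbol\Psi$ in the real case. In the complex case, the FIM for $(\boldsymbol\theta,\boldsymbol\theta^*)$ is $\operatorname{diag}(\boldsymbol\Psi,\boldsymbol\Psi^*)$. If $\boldsymbol\Psi$ is nonsingular, every unbiased estimator of $\boldsymbol\theta$ with finite covariance has covariance at least $\boldsymbol\Psi^{-1}$.

b) If (2) holds and the first rows of $\mathbf A^{(1)},\ldots,\mathbf A^{(N-1)}$ have no zero entry, then $\boldsymbol\Psi$ is nonsingular.

The two parts are proved in Appendices A and B. Part a) contains the complex three-way, complex four-way, and real three-way bounds of [11]. Uniqueness alone does not ensure a finite CRB in a general estimation problem, as [11] points out, and part b) shows that (2) does so here. A related quantitative stability theorem, under a robust form of (2), is given in [2].

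*Remark 1:* The remaining bound in [11] concerns a Vandermonde factor, $a^{(1)}_{i,f}=\alpha_f^{i-1}$ with $I_1\ge2$. Let $\boldsymbol\eta$ collect the $\alpha_f$ and the unknown entries of the other matrices, and let $\mathbf D:=\partial\boldsymbol\theta/\partial\boldsymbol\eta^{\mathrm T}$. This matrix has entries $(i-1)\alpha_f^{i-2}$ in the column for $\alpha_f$, and is the identity on the other parameters. By the chain rule, part a) holds for $\boldsymbol\eta$ with $\mathbf D^{\mathrm H}\boldsymbol\Psi\mathbf D$ in place of $\boldsymbol\Psi$. Since $\boldsymbol\eta$ is a subvector of $\boldsymbol\theta$, the matrix $\mathbf D$ has full column rank, so part b) carries over as well.

## VII. Conclusion

In a vanishing sum of rank-one arrays, a nonempty subfamily that minimizes total dimension minus size has sum zero by itself. This fact takes one induction to prove, and a count turns it into the sum-of-k-ranks theorem over any field and in any number of dimensions. It also yields the uniqueness and splitting theorems of Lovitz and Petrov. In white Gaussian noise, and with scale fixed as in Theorem 3, the k-rank condition further guarantees a finite CRB.

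## Appendix A
## CRB for Low-Rank Decomposition of $N$-Way Arrays

We follow the Jacobian approach of [18] and [22]. Write the data as a vector $\mathbf y=\boldsymbol\mu(\boldsymbol\theta)+\boldsymbol\nu$, where $\boldsymbol\mu$ is given by (1) and $\boldsymbol\nu$ is the noise. Let $\mathbf J:=\partial\boldsymbol\mu/\partial\boldsymbol\theta^{\mathrm T}$. Column $(n,i,f)$ of $\mathbf J$ is the $f$th term of (1) with $\mathbf a_f^{(n)}$ replaced by the unit vector $\mathbf e_i$. The inner product of two outer products is the product of the inner products of their vectors. Hence (5) says exactly that $\boldsymbol\Psi=\mathbf J^{\mathrm H}\mathbf J/\sigma^2$.

In the complex case, the log-likelihood is $-\|\mathbf y-\boldsymbol\mu\|^2/\sigma^2$ up to a constant, and $\boldsymbol\mu$ is holomorphic. The gradient with respect to $\boldsymbol\theta^*$ is therefore

$$\mathbf s=\mathbf J^{\mathrm H}\boldsymbol\nu/\sigma^2.$$

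Whiteness gives $\mathrm E\{\mathbf s\mathbf s^{\mathrm H}\}=\boldsymbol\Psi$, and circularity gives $\mathrm E\{\mathbf s\mathbf s^{\mathrm T}\}=\mathbf 0$. This is the stated FIM. In the real case, the gradient of $-\|\mathbf y-\boldsymbol\mu\|^2/(2\sigma^2)$ is given by the same formula, and its covariance is again $\boldsymbol\Psi$.

The bound follows in the usual way (cf. [4]). Differentiating $\mathrm E\{\hat{\boldsymbol\theta}\}=\boldsymbol\theta$ under the Gaussian integral gives $\mathrm E\{(\hat{\boldsymbol\theta}-\boldsymbol\theta)\mathbf s^{\mathrm H}\}=\mathbf I$. Thus $\operatorname{cov}(\hat{\boldsymbol\theta})-\boldsymbol\Psi^{-1}$ is the covariance of $\hat{\boldsymbol\theta}-\boldsymbol\Psi^{-1}\mathbf s$, and is positive semidefinite. ∎

## Appendix B
## Finiteness of the CRB Under the k-Rank Condition

We show that $\mathbf J$ has trivial null space. A null vector is a family of vectors $\mathbf d_g^{(m)}$, each with first entry zero, such that

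$$\sum_{g=1}^F\sum_{m=1}^N\mathbf a_g^{(1)}\otimes\cdots\otimes\mathbf d_g^{(m)}\otimes\cdots\otimes\mathbf a_g^{(N)}=\mathbf 0,\tag{6}$$

where $\mathbf d_g^{(m)}$ occupies position $m$. Note that (2) forces $F\ge2$.

Suppose that $\mathbf d_f^{(n)}\ne\mathbf 0$ for some $f$ and some $n<N$. Comparing first entries shows that $\mathbf d_f^{(n)}$ and $\mathbf a_f^{(n)}$ are independent. Since $\operatorname{rank}\mathbf A^{(n)}\ge k_n$, we can extend this pair to an independent set by adding columns $\mathbf a_g^{(n)}$, $g\in S_n$, where $f\notin S_n$ and $|S_n|=\max(k_n-2,0)$.

Place the $F-1$ indices other than $f$ on a circle so that $S_n$ is an arc. Continue around the circle with consecutive arcs $S_m$ of length $k_m-1\le F-1$, one for each $m\ne n$. By (2), the $N$ arcs have total length at least $2(F-1)$. Every $g\ne f$ therefore lies in at least two of them.

By independence, we can choose vectors $\mathbf u_1,\ldots,\mathbf u_N$ as follows.

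- $\mathbf u_n^{\mathrm T}$ maps $\mathbf d_f^{(n)}$ to one and annihilates $\mathbf a_g^{(n)}$ for $g\in S_n\cup\{f\}$.
- For $m\ne n$, $\mathbf u_m^{\mathrm T}$ maps $\mathbf a_f^{(m)}$ to one and annihilates $\mathbf a_g^{(m)}$ for $g\in S_m$.

Apply $(\mathbf u_1\otimes\cdots\otimes\mathbf u_N)^{\mathrm T}$ to (6). Each term with $g\ne f$ vanishes, because at least two of the vectors $\mathbf a_g^{(l)}$ are annihilated and only one has been replaced. Each term with $g=f$ and $m\ne n$ vanishes, because it contains $\mathbf a_f^{(n)}$. The remaining term gives $1=0$, a contradiction.

Hence $\mathbf d_f^{(n)}=\mathbf 0$ for all $f$ and all $n<N$, and (6) reduces to $\sum_f\mathbf w_f\otimes\mathbf d_f^{(N)}=\mathbf 0$, with $\mathbf w_f$ as in Section V. The $\mathbf w_f$ are independent by Theorems 1 and 2, so every $\mathbf d_f^{(N)}$ is zero as well. ∎
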